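# Maximizing Activity in Quiet Ising Networks via Minimum Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Ising influence maximization asks how to spend a budget of external influence so as to make a network as active as possible. Its concavity and submodularity guarantees require every node to prefer activity. We treat the opposite regime, with non-negative interactions, non-positive biases and an $\ell_1$ budget. We assume that the network is *quiet*, meaning that every node favors inactivity by a fixed margin even after a slight warming. We prove that the least budget that turns on a prescribed set of nodes equals, up to a constant factor, the capacity of a minimum cut around that set. The constant does not depend on the size, degrees or interaction strengths of the network.

This yields a polynomial-time algorithm that, with budget $O(H\log n)$, turns on as many nodes as any strategy with budget $H$. With budget $O(H\log^2 n)$ and $H\ge1$, it obtains a constant fraction of the optimal gain in total activity, up to an additive $2/n$. This last guarantee requires that the biases be bounded away from zero, or that the gain be averaged over a narrow window of temperatures. Under the small-set expansion and exponential time hypotheses, respectively, we show that at a fixed temperature a constant-factor increase in budget is not enough and that quietness cannot be dropped.

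## Introduction

Many systems described by Ising models are inactive most of the time. Retinal neurons, for example, are silent in the great majority of time bins (Schneidman et al. 2006). Anyone who wants to stimulate such a system must push against its biases, and against interactions that hold each element in line with its inactive neighbors.

Lynn and Lee (2018) studied how to maximize the activity of an Ising network under a budget. Their guarantees rest on diminishing returns and require non-negative biases, which they identified as the more restrictive of their assumptions. With negative biases, returns can increase. A tightly coupled group barely responds until the influence exceeds its total bias, and then it switches as a whole. The controlled network also has biases of both signs, a setting in which approximating the partition function is #BIS-hard (Goldberg and Jerrum 2007).

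We show that the problem nevertheless has a simple structure whenever the inactive state survives a small increase in temperature. Regard the biases as edges to one extra node. We prove three things about such quiet networks.

1. The budget needed to turn on a set is, up to a constant factor, the minimum cut separating it from the extra node (Theorem 7). For targets of this kind, this answers Lynn and Lee's question of how to steer a network toward a desired state.
2. A graph-partitioning algorithm, which computes no Ising averages, competes with the optimal control when given a polylogarithmically larger budget (Theorems 8 and 9).
3. Under standard complexity hypotheses, both a super-constant increase in budget and an assumption such as quietness are necessary (Theorem 10).

Paying for a cut is easily seen to suffice. The work lies in showing that no strategy does much better by exploiting thermal fluctuations. The entropy of the network can be of order $n$, far larger than the budget, so it cannot be treated as an error term.

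### Related Work

The problem was introduced under the mean-field approximation by Lynn and Lee (2016). For non-negative biases the discrete version is submodular (Lynn and Lee 2018; Bresler et al. 2018). The concavity that Lynn and Lee assumed in the continuous version is, in midpoint form, the inequality of Ding, Song, and Sun (2023). Chen and Mossel (2024) allow arbitrary biases, but their algorithm needs bounded degree, high temperature and a constant number of seeds.

At zero temperature the link with cuts is classical, and Liu, Ying, and Shakkottai (2010) used it for seeding. Finding a large set with a small cut was studied by Svitkina and Tardos (2004), and we rely on the bisection algorithm of Räcke (2008). In deterministic threshold cascades, by contrast, the number of seeds needed to activate a network is hard to approximate within any polylogarithmic factor (Chen 2009).

Our proofs adapt several ideas from statistical mechanics. Lemma 4 combines the surface-tension argument of Lebowitz and Pfister (1981) with a concavity argument of the kind used by Fröhlich and Pfister (1987). Lemma 5 follows the differential inequality of Duminil-Copin and Tassion (2016). Lemma 6 counts contacts with a thinned cluster, an idea from supercritical percolation (see Diskin et al. 2026). On $\mathbb Z^d$, surface-order bounds like Lemma 6 are known (Pisztora 1996; Bodineau 2005; Severo 2024). Here we need them uniformly over weighted networks.

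## Ising Influence Maximization

Let $V$ be a set of $n\ge2$ nodes, with activities $\sigma\in\{\pm1\}^V$ distributed as
$$P(\sigma)\propto\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_i b_i\sigma_i\Big).$$
The total activity is $M(b)=\sum_i\langle\sigma_i\rangle$. Throughout, $J\ge0$ is symmetric and the initial bias satisfies $b^0\le0$.

We freely use the FKG and Griffiths inequalities. These say that means increase with the biases, and that under non-negative biases the means are non-negative and increase with the interactions.

### Problem Statement

A control $h$ changes the bias to $b^0+h$. It *converts* node $i$ if $\langle\sigma_i\rangle\ge0$ afterwards. Its *spread* is the number of converted nodes, and its *gain* is $G(h)=M(b^0+h)-M(b^0)$. We write $G_\beta(h)$ for the gain when $J$, $b^0$ and $h$ are all multiplied by $\beta$.

**Problem 1.** Given $J$ and $b^0$, (i) find the least budget $H^*(S)=\min|h|_1$ that converts every node of a set $S$; (ii) given $H$, maximize the spread or the gain subject to $|h|_1\le H$.

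Negative entries of $h$ never help, so we take $h\ge0$.

**Definition 2.** Let $0<\eta<1$ and $0<\delta\le1/2$. The network is *$(\eta,\delta)$-quiet* if $\langle\sigma_i\rangle\le-\eta$ for every $i$ when $J$ and $b^0$ are multiplied by $1-\delta$.

If $b_i^0\le-\alpha$ for all $i$, the network is $(\tanh(\alpha/2),1/2)$-quiet for every $J\ge0$. Quietness can also be collective. At any fixed temperature below the critical one, a box in $\mathbb Z^d$ with an inactive boundary is quiet with constants independent of its size, although its interior biases vanish.

### Cuts

Put $a=-b^0$. Add a *ghost* node $g$ with $J_{ig}=a_i$, and let $\bar V=V\cup\{g\}$. For disjoint sets write $J(A,B)=\sum_{i\in A,j\in B}J_{ij}$. For subsets of $V$ define
$$c(T)=J(T,\bar V\setminus T),\qquad c^*(S)=\min_{S\subseteq T\subseteq V}c(T),\qquad \Phi(x)=\max\{|T|:c(T)\le x\}.$$
The function $c^*$ is increasing, and one minimum-cut computation evaluates it.

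It is convenient to reverse the spins, setting $s=-\sigma$ and $s_g=+1$. The controlled network then has bias $a-h$. Let $m_i^{\beta,U}$ be the mean of $s_i$ in the uncontrolled network, with the set $U\subseteq V$ deleted and all parameters multiplied by $\beta$. We set $m^{\beta,U}=0$ on $U$ and $m_g^{\beta,U}=1$, and we write $m^\beta=m^{\beta,\emptyset}$. Quietness gives $m^\beta\ge\eta$ for all $\beta\ge1-\delta$.

**Lemma 3.** Let $h_i^T=J(\{i\},\bar V\setminus T)$ for $i\in T$, and $h_i^T=0$ otherwise. Then $|h^T|_1=c(T)$, and $h^T$ converts all of $T$. In an $(\eta,\delta)$-quiet network, $G_\beta(2h^T)\ge2\eta|T|$ for every $\beta\ge1$.

*Proof.* Condition on the activities outside $T$. Under $h^T$, every node of $T$ then has a non-negative bias, and hence a non-negative mean.

Under $2h^T$, the conditional bias on $\sigma_i$ is at least $\beta h_i^T$. This is the bias felt by $s_i$ in the uncontrolled network when $s$ is clamped to $+1$ outside $T$. So $\langle\sigma_i\rangle$ rises from $-m_i^\beta$ to at least $m_i^\beta\ge\eta$. No other node loses activity. $\square$

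For $f:\bar V\to\mathbb R$ define the seminorm $\|f\|=\sum_{\{i,j\}\subseteq\bar V}J_{ij}|f_i-f_j|$. If $f_g=0$ and $f\ge t>0$ on $S$, then
$$\|f\|\ge\int_0^t c(\{f\ge y\})\,dy\ge t\,c^*(S).\tag{1}$$

## The Random-Cluster Representation

In this section we show that a quiet network rarely detaches a set from the ghost unless a small cut surrounds that set. We first state the published tools.

### Known Inequalities

Let $F(u)$ and $m(u)$ be the log-partition function and mean vector of a ferromagnet with bias $u$. Lebowitz (1974) proved that, for $u,v\ge0$, the covariance of any two spins under the bias $u+v$ is at most their covariance under $u-v$. Hence $t\mapsto F(u+tv)-F(u-tv)$ is concave on $t\ge0$, and it vanishes at $0$. Since $F$ is even, the same holds for $t\mapsto F(tu+v)-F(tu-v)$. Comparing these functions with their tangents gives
$$u\cdot\big[m(u+v)-m(u-v)\big]\le F(u+v)-F(u-v)\le2\,v\cdot m(u).\tag{2}$$

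Next, consider two systems on the same nodes. Suppose each interaction and bias of the first is at least the absolute value of its counterpart in the second. Lebowitz (1977) proved that
$$\langle s_is_j\rangle-\langle s_is_j\rangle'\ge|m_im_j'-m_jm_i'|.\tag{3}$$
Clamped nodes are allowed, as limits of large biases. Write $s_e=s_is_j$ for an edge $e=\{i,j\}\subseteq\bar V$. If $m\ge\eta$ everywhere, then summing (3) gives
$$\sum_eJ_e\big(\langle s_e\rangle-\langle s_e\rangle'\big)\ge\eta^2\,\|1-m'/m\|.\tag{4}$$

Finally, take a multigraph with couplings $K_e\ge0$, and put $p_e=1-e^{-2K_e}$. Its *random-cluster measure* gives a set $\omega$ of open edges a probability proportional to
$$2^{\#\text{clusters}(\omega)}\prod_{e\in\omega}p_e\prod_{e\notin\omega}(1-p_e).$$
We use the following facts (Grimmett 2006, Chapters 1, 3 and 4).

- **(R1)** Giving the ghost's cluster the sign $+$ and the other clusters independent uniform signs produces the Ising model. Conversely, given the spins, each edge with equal endpoints is open independently with probability $p_e$, and the other edges are closed.
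- **(R2)** Increasing events are positively correlated. Given all edges outside a subgraph, the configuration on the subgraph stochastically dominates its own random-cluster measure. The two are equal if no open outside edge touches the subgraph.
- **(R3)** Given all other edges, $e$ is closed with probability at most $1-\tanh K_e\le e^{-K_e}$.
- **(R4)** Splitting an edge into parallel edges with the same total coupling preserves the law of the clusters.

### Detached Clusters Have Small Cuts

For the rest of this section and the next, the network is $(\eta,\delta)$-quiet. Set
$$w=\delta/4,\qquad\kappa_0=\delta\eta^2/2,\qquad\kappa=w\kappa_0/2=\delta^2\eta^2/16.$$
We first show that the surroundings of any set pull on it with a force comparable to its minimum cut.

**Lemma 4.** For every $S\subseteq V$,
$$\varphi(S):=\sum_{i\in S,\ j\in\bar V\setminus S}J_{ij}\,m_j^{1-2w,S}\ \ge\ \kappa_0\,c^*(S).$$

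*Proof.* Let $Z_\beta^\pm$ be the partition function with all parameters multiplied by $\beta$ and $s$ clamped to $\pm1$ on $S$. Put $\tau(\beta)=\log(Z_\beta^+/Z_\beta^-)$. Then $\tau(0)=0$, and by (3),
$$\tau'(\beta)=\sum_eJ_e\big(\langle s_e\rangle^+-\langle s_e\rangle^-\big)\ge0.$$
For $\beta\ge1-\delta$ we have $m^+\ge m^\beta\ge\eta$. The function $1-m^-/m^+$ equals $2$ on $S$ and $0$ at $g$, so (4) and (1) give $\tau'(\beta)\ge2\eta^2c^*(S)$. Integrating up to $1-2w=1-\delta/2$ yields $\tau(1-2w)\ge\delta\eta^2c^*(S)$.

Now fix $\beta=1-2w$. On $V\setminus S$, put $u_j=\beta a_j$ and $v_j=\beta J(\{j\},S)$. By (2) applied to that subnetwork,
$$\tau(\beta)=2\beta\sum_{i\in S}a_i+F(u+v)-F(u-v)\le2\beta\varphi(S)\le2\varphi(S).\qquad\square$$

Using (R4), split every edge of $\bar V$ into three *layers*, with couplings $(1-2w)J_e$, $wJ_e$ and $wJ_e$. The second layer turns Lemma 4 into an exponential bound.

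**Lemma 5.** Fix $S\subseteq V$. Sample the random-cluster measure of layers 1 and 2 on $\bar V\setminus S$, and let $\mathcal C_S$ be the cluster of $g$. Then
$$\mathbb E\,e^{-wJ(S,\mathcal C_S)}\le e^{-2\kappa c^*(S)}.$$

*Proof.* Let $\omega_1$ follow the random-cluster measure of layer 1 alone on $\bar V\setminus S$. Independently, let each edge $e$ of $\bar V$ open at an exponential time of rate $J_e$. Let $\zeta_t$ be the set of edges that have opened in this way by time $t$.

By (R2) and (R3), the two-layer configuration dominates the restriction of $\omega_1\cup\zeta_w$ to $\bar V\setminus S$. Moreover, $e^{-wJ(S,C)}$ is the probability that $\zeta_w$ has no edge between $S$ and a given set $C$. The expectation in the lemma is therefore at most $q(w)$, where
$$q(t)=\Pr(S\not\leftrightarrow g\text{ in }\omega_1\cup\zeta_t).$$

Let $R_t$ be the set of nodes joined to $S$ in $\omega_1\cup\zeta_t$, including $S$ itself. Condition on $R_t=R$, where $g\notin R$. This event involves only edges touching $R$, and it forces those leaving $R$ to be closed. By (R1) and (R2), a node $j\notin R$ is then joined to $g$ in $\omega_1$ with probability $m_j^{1-2w,R}$.

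Any edge that opens between $R$ and such a node joins $S$ to $g$. So the conditional rate of connection is at least $\varphi(R)\ge\kappa_0c^*(R)\ge\kappa_0c^*(S)$. Thus $q'(t)\le-\kappa_0c^*(S)q(t)$, and the lemma follows. $\square$

The third layer lets us pass from a fixed set to a random one without a union bound. Let $\mathbb P$ be the random-cluster measure of the uncontrolled network. Let $C(A)$ be the union of the clusters that meet $A$.

**Lemma 6.** For every $A\subseteq V$ and $x\ge0$,
$$\mathbb P\big(g\notin C(A),\ c^*(C(A))\ge x\big)\le e^{-\kappa x}.$$

*Proof.* Call this event $E$. Let $\mathcal C$ be the cluster of $g$ in layers 1 and 2. Let $D$ be the set of nodes joined to $A\setminus\mathcal C$ by open paths, in any layers, that avoid $\mathcal C$. Put $W=J(D,\mathcal C)$. On $E$ we have $D=C(A)$. We reveal the configuration in two different orders.

First reveal layers 1 and 2, and then the layer-3 edges with both ends outside $\mathcal C$. This determines $D$ and $W$. On $E$, every layer-3 edge between $D$ and $\mathcal C$ is closed. None of these edges has been revealed, so by (R3) this has conditional probability at most $e^{-wW}$. Hence
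$$\mathbb E\big[\mathbf 1_E\,e^{wW}\big]\le1.\tag{5}$$

For the second order, start from $S=A$. While $c^*(S)<x$, reveal a new edge with exactly one end in $S$, and add its other end to $S$ if the edge is open. Abort if $g$ is reached or no such edge remains. On $E$ the process does not abort.

If the process stops without aborting, then $c^*(S)\ge x$ and every revealed edge touches $S$. By (R2), layers 1 and 2 on $\bar V\setminus S$ then conditionally dominate the measure in Lemma 5. Let $\mathcal C_S$ be the cluster of $g$ in those layers on $\bar V\setminus S$. On $E$ we have $S\subseteq D$ and $\mathcal C_S\subseteq\mathcal C$, so $W\ge J(S,\mathcal C_S)$. Lemma 5 gives
$$\mathbb E\big[\mathbf 1_E\,e^{-wW}\big]\le e^{-2\kappa x}.\tag{6}$$
By Cauchy–Schwarz, (5) and (6) imply $\mathbb P(E)^2\le e^{-2\kappa x}$. $\square$

## Converting a Target Set

**Theorem 7.** In every $(\eta,\delta)$-quiet network with $J\ge0$ and $b^0\le0$, and for every $S\subseteq V$,
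$$\frac{c^*(S)}{K}\le H^*(S)\le c^*(S),\qquad K=\frac{128}{\delta^3\eta^5}.$$
In particular, one minimum cut solves Problem 1(i) to within a factor $K$.

*Proof.* The upper bound is Lemma 3. For the lower bound, let $h$ convert $S$, and put $H=|h|_1$.

*Step 1: the control captures a set with a small cut.* Represent $h$ by a source node $o$, clamped to $s_o=-1$ and joined to each $i$ with coupling $h_i$. The corresponding edge measure $\mathbb Q$ is the random-cluster measure of the enlarged graph, conditioned on $o\not\leftrightarrow g$. Write a configuration as $(\omega,A)$, where $\omega$ lives on $\bar V$ and $A$ is the set of nodes whose edge to $o$ is open.

Let $\pi$ be the law that includes each $i$ in $A$ independently with probability $1-e^{-2h_i}$. Opening source edges cannot increase the number of clusters. Also, the configurations with $A=\emptyset$ all satisfy the conditioning, and $\pi(\emptyset)=e^{-2H}$. Bounding the normalizing constant below by these configurations gives
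$$\mathbb Q(\omega,A)\le e^{2H}\,\mathbb P(\omega)\,\pi(A)\,\mathbf 1[g\notin C(A)].\tag{7}$$

Let $T=C(A)$ and $y=e^{2H}\pi(A\ne\emptyset)=e^{2H}-1$. Lemma 6 gives $\mathbb Q(c^*(T)\ge x)\le ye^{-\kappa x}$ for $x>0$. Since $\min(1,z)\le2z/(1+z)$,
$$\mathbb E_{\mathbb Q}\,c^*(T)\le\int_0^\infty\frac{2ye^{-\kappa x}}{1+ye^{-\kappa x}}\,dx=\frac{4H}{\kappa}.\tag{8}$$
Given $T$, its spins equal $-1$, and the rest follow the uncontrolled network with $T$ deleted. The controlled means therefore satisfy
$$\langle s_j\rangle=\mathbb E_{\mathbb Q}\,m_j^{1,T}-\mathbb Q(j\in T).\tag{9}$$

*Step 2: the effect of deleting a set is limited by its cut.* Fix $U\subseteq V$. Compare the uncontrolled network with the one in which all edges leaving $U$ are removed, with both multiplied by $\beta$. In the second network the means are $m^{\beta,U}$, and $\langle s_e\rangle'=0$ on the removed edges.

Let $\Delta(\beta)$ be the first log-partition function minus the second. Then $\Delta(0)=0$ and $\Delta(1)\le c(U)$, and by (3),
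$$\Delta'(\beta)=\sum_eJ_e\big(\langle s_e\rangle-\langle s_e\rangle'\big)\ge0.$$
Define
$$f^U=\frac1\delta\int_{1-\delta}^1\Big(1-\frac{m^{\beta,U}}{m^\beta}\Big)d\beta.$$
This function takes values in $[0,1]$, equals $1$ on $U$, and vanishes at $g$. By (4) and the triangle inequality,
$$\|f^U\|\le\frac{\Delta(1)}{\delta\eta^2}\le\frac{c(U)}{\delta\eta^2}.\tag{10}$$
On the interval of integration, $m^{1,U}\ge m^{\beta,U}\ge\eta\,m^{\beta,U}/m^\beta$. Hence $m^{1,U}\ge\eta(1-f^U)$.

*Step 3: extracting a cut around $S$.* Choose $\hat T\supseteq T$ with $c(\hat T)=c^*(T)$, and let $f=\mathbb E_{\mathbb Q}f^{\hat T}$. By (8) and (10), $\|f\|\le4H/(\kappa\delta\eta^2)$.

We have $m^{1,T}\ge m^{1,\hat T}$ and $\mathbf 1_T\le f^{\hat T}$, so (9) gives
$$\langle s_j\rangle\ge\eta(1-f_j)-f_j\ge\eta-2f_j.$$
A converted node has $\langle s_j\rangle\le0$, so $f\ge\eta/2$ on $S$. By (1), $c^*(S)\le2\|f\|/\eta\le KH$. $\square$

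The temperature margin $\delta$ is needed here. Take a path of $n$ nodes hanging from $g$, with $\tanh J_e=1-1/n$ on every edge. Every node has $\langle\sigma_i\rangle\le-1/4$, and the minimum cut around the last node is $\frac12\log(2n-1)$. Yet a budget of $\operatorname{artanh}(1/e)$ converts that node.

## Maximizing Spread and Gain

### A Cut Algorithm

Theorem 7 suggests looking for the largest set whose cut we can afford. Räcke (2008) gave a polynomial-time $O(\log n)$-approximation for minimum bisection in weighted graphs. For each $k$, it provides a set $T_k\subseteq V$ of size $k$ with
$$c(T_k)\le\rho\min_{|T|=k}c(T),\qquad\rho=O(\log n).$$
To obtain $T_k$, extend $g$ to a path of $n+k+1$ nodes and add a separate path of $2n-k+1$ nodes. Make the path edges too heavy for a $\rho$-approximate bisection to cut. The two paths must then lie on opposite sides, with exactly $k$ nodes of $V$ on the side away from $g$.

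> **Algorithm 1: Cut Control (CUT)**
>
> **Input:** interactions $J$, bias $b^0$, budget $B$.
> 1. Compute $T_1,\dots,T_n$, and set $T_0=\emptyset$.
> 2. Let $T$ be the largest of these sets with $2c(T)\le B$.
>
> **Output:** $\hat h=2h^T$.

By construction, $|\hat h|_1\le B$ and $|T|\ge\Phi(B/(2\rho))$. The algorithm does not need to know $\eta$ or $\delta$.

### Theoretical Guarantees

**Theorem 8.** In an $(\eta,\delta)$-quiet network, CUT with budget $B\ge2\rho KH$ has at least the spread of every control with $|h|_1\le H$.

*Proof.* By Theorem 7, the set $S$ converted by $h$ has $c^*(S)\le KH$. Thus $|S|\le\Phi(KH)\le|T|$, and $\hat h$ converts $T$ by Lemma 3. $\square$

The gain needs a further argument, because it can consist of small changes at many nodes, none of which is converted. Define the temperature-averaged gain
$$\bar G(h)=\frac1\delta\int_1^{1+\delta}G_\beta(h)\,d\beta.$$
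This is the expected gain when the temperature is known only approximately. Quietness is preserved when $\delta$ decreases, so the window can be made as narrow as we like, at a cost in budget.

**Theorem 9.** There is an absolute constant $C$ such that the following holds in every $(\eta,\delta)$-quiet network, for all $H\ge1$ and $0<\epsilon<1$.

(a) If $b_i^0\le-\alpha$ for all $i$, where $0<\alpha\le1$, and $B\ge CH\log^2n/(\epsilon\alpha\delta^2\eta^2)$, then
$$G(\hat h)\ge(1-\epsilon)\,\eta\max_{|h|_1\le H}G(h)-2/n.$$

(b) With no further condition on $b^0\le0$, if $B\ge CH\log^2n/(\epsilon\delta^3\eta^2)$, then
$$\bar G(\hat h)\ge(1-\epsilon)\,\eta\max_{|h|_1\le H}\bar G(h)-2/n.$$

In a network whose nodes are rarely active, the factor $\eta$ is close to one.

*Proof.* Fix $h$ with $|h|_1\le H$, and fix $\beta\in[1,1+\delta]$, so that $\beta\le3/2$. Multiply all parameters by $\beta$. The network remains quiet and its cuts only grow. So Lemma 6 holds with the original $c^*$, and (7) holds with the factor $e^{3H}$.

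*Step 1: the gain is carried by detached clusters.* Let $\mathbb Q^+$ be the random-cluster measure in which $o$ and $g$ are identified when clusters are counted. It represents the bias $\beta(a+h)$. Write $m^+$ and $m^-$ for the means of $s$ under the biases $\beta(a+h)$ and $\beta(a-h)$.

The measure $\mathbb Q$ is $\mathbb Q^+$ conditioned on the decreasing event that no open path joins $o$ to $g$. By (R2), we can couple $(\omega,A)\sim\mathbb Q$ and $(\omega^+,A^+)\sim\mathbb Q^+$ so that $\omega\subseteq\omega^+$ and $A\subseteq A^+$.

Let $L$ be the set of nodes that are joined to $\{o,g\}$ in the larger configuration but not to $g$ in the smaller. Then $C(A)\subseteq L$, and $m_j^+-m_j^-=\Pr(j\in L)+\Pr(j\in C(A))$. Since $m^\beta\le m^+$,
$$G_\beta(h)\le\sum_j(m_j^+-m_j^-)\le2\,\mathbb E|L|.\tag{11}$$
The set $L$ is a union of clusters of $\omega$ that avoid $g$. Let $\nu$ be their number.

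*Step 2: any few clusters fit inside a small cut.* For an integer $k\ge1$ put
$$x=\big(3H+(k+2)\log(n+1)\big)/\kappa.$$
Apply Lemma 6 to each of the at most $(n+1)^k$ sets of at most $k$ nodes, and use (7). Except with probability $n^{-2}$, every union of at most $k$ clusters avoiding $g$ has $c^*<x$, and so has at most $\Phi(x)$ nodes. In that case $|L|\le\lceil\nu/k\rceil\Phi(x)$. By (11),
$$G_\beta(h)\le2\big(1+\mathbb E\nu/k\big)\Phi(x)+2/n.\tag{12}$$

*Step 3: there are few clusters.* In case (a), take $\beta=1$. By (2),
$$\mathbb E\nu\le\mathbb E|L|\le\sum_j(m_j^+-m_j^-)\le\frac{a\cdot(m^+-m^-)}{\alpha}\le\frac{2H}{\alpha}.$$

In case (b), note that joining $\nu$ clusters to $\{o,g\}$ takes at least $\nu$ edges. So $\nu\le|\omega^+\setminus\omega|+|A^+|$. By (R1), an edge is open with probability $p_e(1+\langle s_e\rangle)/2$, and $p_e\le2\beta J_e$. Therefore
$$\mathbb E\nu\le\beta\sum_eJ_e\big(\langle s_e\rangle^+-\langle s_e\rangle^-\big)+2\beta H.$$
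Let $\tau(\beta)$ be the log-partition function under $\beta(a+h)$ minus that under $\beta(a-h)$. By (2), $0\le\tau(\beta)\le3H$. Its derivative is the sum over $e$ above, plus the term $h\cdot(m^++m^-)$. This term is non-negative, because $-m^-$ is the mean under the bias $\beta(h-a)\le\beta(a+h)$. Hence $\mathbb E\nu\le\frac32(\tau'(\beta)+2H)$, and
$$\frac1\delta\int_1^{1+\delta}\mathbb E\nu\,d\beta\le\frac32\Big(\frac{3H}\delta+2H\Big)\le\frac{6H}\delta.$$

*Step 4: comparison with CUT.* Choose $k=\lceil2H/(\alpha\epsilon)\rceil$ in case (a), and $k=\lceil6H/(\delta\epsilon)\rceil$ in case (b). By (12), the relevant objective at $h$ is at most $2(1+\epsilon)\Phi(x)+2/n$. For $C$ large enough, the hypothesis on $B$ ensures $B\ge2\rho x$. Lemma 3 then gives $G_\beta(\hat h)\ge2\eta\,\Phi(x)$ for all $\beta\ge1$, and both claims follow. $\square$

## Limits of Approximation

Call an algorithm *$\Gamma$-competitive* if it spends at most $\Gamma H$ and achieves at least $1/\Gamma$ of the optimum for budget $H$. We use two standard hypotheses.

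The small-set expansion hypothesis (Raghavendra and Steurer 2010) concerns $d$-regular graphs. It states that for every $\gamma>0$, with $k$ a suitable constant fraction of the number of vertices, it is NP-hard to distinguish two cases. In the first, some $k$-set has at most $\gamma dk$ boundary edges. In the second, every $k$-set has at least $(1-\gamma)dk$.

Under the exponential time hypothesis, no polynomial-time algorithm approximates the maximum number of edges spanned by $k$ vertices of a graph within a polylogarithmic factor (Manurangsi 2017).

**Theorem 10.** The following hold for the spread and for the gain $G$.

(a) Assuming the small-set expansion hypothesis and P $\ne$ NP, no polynomial-time algorithm is $\Gamma$-competitive for a constant $\Gamma$, even on networks with $J\ge0$ and $b^0\le-1$.

(b) Assuming the exponential time hypothesis, no polynomial-time algorithm is $\operatorname{polylog}(n)$-competitive on all networks with $J\ge0$ and $b^0\le0$.

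*Proof of (a).* Put $\Lambda=8\Gamma n$. Give each edge of the graph the interaction $\Lambda/(\gamma d)$ and each node the bias $-\Lambda$. Let $H=4\Lambda k$.

In the first case of the hypothesis, some $k$-set has $c(T)\le2\Lambda k$. By Lemma 3, the optimal spread and gain are both at least $k$. The algorithm's output $h$ therefore makes at least $k/(2\Gamma)$ nodes active in expectation.

The active set $T$ has probability proportional to $e^{-2\mathcal E(T)}$, where $\mathcal E(T)=c(T)-\sum_{i\in T}h_i$. Its entropy is at most $n$, so $\mathbb E\,\mathcal E\le\min\mathcal E+n$. Use a minimum cut to find $T^*$ minimizing $\mathcal E(T)-\Lambda|T|/2$. Comparison with the random active set gives
$$|T^*|\ge k/(2\Gamma)-2n/\Lambda\ge k/(4\Gamma).$$
Comparison with the empty set, using $c(T)\ge\Lambda|T|$, gives $c(T^*)\le2|h|_1\le8\Gamma\Lambda k$. So $T^*$ has at most $8\Gamma k$ nodes and at most $8\Gamma\gamma dk$ boundary edges.

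For small $\gamma$, a set with these three properties spans at least $d|T^*|/4$ edges. Enlarging or sampling it gives a $k$-set spanning at least $dk/(64\Gamma)$ edges. In the second case of the hypothesis, every $k$-set spans at most $\gamma dk/2$ edges, so no such set exists. Checking the three properties of $T^*$ thus distinguishes the cases. $\square$

*Proof of (b).* We build the network from nearly critical blocks, which are costly to push directly but can be moved through shared "levers."

Take a graph with $r$ vertices, where $r$ is large, whose best $k$-set spans $D\ge1$ edges. Put $\mu=r^{-8}$, $R=r^3$ and $N=r^{60}$. For each edge $e$, create a block of $N$ nodes with all pairwise interactions equal to $\lambda/N$, where $\lambda=\operatorname{artanh}(\mu)/\mu$. Let $X_e$ be the sum of the block's activities divided by $\mu N$. For each vertex $u$, create $R$ lever nodes, with total activity $Y_u$. Add to the log-weight the term
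$$\sum_{e=\{u,v\}}z_eX_e,\qquad z_e=r^{-2}\big(Y_u+Y_v-\tfrac32R\big).$$
This network has $J\ge0$ and $b^0\le0$. Set $H=2kR$. Since $\Gamma\le r$, we need only consider controls with $|h|_1\le2r^5$.

*Blocks.* In an isolated block, the average activity equals $t$ with probability at most $O(N)e^{-N(I(t)-I(\mu))}$, where $I'(t)=\operatorname{artanh}t-\lambda t$. The power series of $\operatorname{artanh}$ gives $I(t)-I(\mu)\ge(t^2-\mu^2)^2/12$. Thus $\big||X_e|-1\big|>r^{-4}$ has probability $e^{-\Omega(r^{20})}$.

This remains true after any change of size $O(r^{11})$ in the log-weight. That covers the lever term, the control, and rounding $\lambda$ to polynomially many bits. Since $|X_e|\le r^8$, events of probability $e^{-\Omega(r)}$ are negligible below.

Condition on the levers. If $|z_e|\ge r/8$ and the block receives no control, spin-flip symmetry gives $\langle X_e\rangle=\operatorname{sign}(z_e)+O(r^{-4})$. If $z_e\le-r/8$, apply (2) with the uniform bias $|z_e|/(\mu N)$. It shows that a control on the block raises $\langle X_e\rangle$ by at most $4\mu|h|_1/|z_e|=O(r^{-4})$.

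*Levers.* Given typical blocks, the levers are independent, with biases $h_i+O(1/r)$. By Hoeffding's inequality, $Y_u$ is within $R/20$ of the sum of $\tanh h_i$ over its levers, except with negligible probability.

Call $u$ *funded* if its levers receive more than $R/8$ in total. If an end of $e$ is unfunded, then typically $z_e\le-r/8$, so $\langle X_e\rangle=-1+O(r^{-4})$. In particular, this holds for every block when $h=0$.

*Reduction.* Putting $h_i=2$ on the levers of the best $k$-set costs $H$, and typically gives $z_e\ge r/4$ on its $D$ edges. This control has spread at least $DN$ and gain at least $D\mu N$.

The algorithm's output funds at most $16\Gamma k$ vertices. If these span $D'$ edges, its gain is at most $\mu N(3D'+O(r^{-2}))$. Each converted block node contributes at least $\mu/2$ to the gain, so its spread is at most $N(6D'+O(r^{-2}))$. For either objective, $D'=\Omega(D/\Gamma)$. Repeatedly deleting a funded vertex of minimum degree, until at most $k$ remain, leaves $\Omega(D/\Gamma^3)$ edges. This is a polylogarithmic approximation, contradicting Manurangsi's theorem. $\square$

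## Conclusions

With negative biases, Ising influence maximization loses its diminishing returns, but in quiet networks it is governed by cuts. Thermal noise changes the price of converting a set by at most a constant factor, and graph partitioning gives provably good controls. Near criticality, where quietness fails, the same problem can encode densest subgraph.

**Future Work.** We have not proved the gain guarantee at a single fixed temperature for quiet networks whose biases may vanish, since Theorem 9(b) averages over a window. We also leave open budgets other than $\ell_1$, and the best dependence on $\eta$ and $\delta$. Finally, our results concern equilibrium, as the original problem does. A converted set may take a long time to switch, and it would be useful to know what a deadline adds to the price.
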